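# A Short Proof of the Sampling Theorems for Boolean Functions over Abelian Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sitharam and Straney showed how to find a smallest uniform sample set for the functions whose Fourier transform is supported on a subgroup $Q$, and how to recover these functions deterministically. They treat a known subgroup of any finite Abelian group, and an unknown subspace of $\mathbb F_p^n$. We give short, self-contained proofs of both theorems.

For known $Q$, the sample set is a box whose sides are found by counting leading zeros. For unknown $Q$, we restrict the function to a coordinate subspace on which it keeps the most Fourier coefficients, and read off the frequencies from $n$ translates. No group is decomposed and no linear system is solved. The first theorem is obtained with a smaller running time, and the second under weaker hypotheses.

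**Keywords:** Abelian groups, aliasing, Boolean functions, sparse Fourier transform, uniform sample sets.

## 1 Introduction

A function on a finite Abelian group whose Fourier transform is supported on a set $Q$ is described by $|Q|$ coefficients. The sampling problem asks for $|Q|$ points that determine every such function, and for a fast way to compute the coefficients. When $Q$ is unknown the problem is nonlinear, since the frequencies must also be found from values of the function.

Sitharam and Straney [12] solve this problem for subgroups $Q$. For known $Q$, they decompose the Sylow subgroups of $Q$, assemble its invariant factor decomposition, and construct dual generators by solving linear systems modulo a possibly composite integer. For unknown $Q\le\mathbb F_p^n$, they use a three-part lemma on periods to locate a complement of the annihilator $Q^\perp$, and then recover the function through five further algorithms.

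Deterministic recovery has also been studied for arbitrary sparse spectra. On $\mathbb F_2^n$, Kushilevitz and Mansour [8] use small-bias spaces, and Cheraghchi and Indyk [2] use lossless condensers. On $\mathbb F_p^n$, Morotti [9] builds a family of subspaces from an extension field, bounds the collisions in this family, and decodes by voting. Her algorithm tolerates noise and recovers $t$ coefficients in time $\mathcal O(p^2t^2n^3\log p)$ after preprocessing. This is faster than both [12] and the present method when $\dim Q$ is large, although it does not give the bound of [12] for all parameters (take $t=|Q|=p$ large). See [3] for a recent account of the area.

We reprove both main results of [12] using only Fourier inversion and one character sum.

The first result, in Subsection 3.1, concerns a listed subgroup $Q$ of $\mathbb Z_{n_1}\oplus\cdots\oplus\mathbb Z_{n_k}$. We give a formula for the sample set and recover any function in time $\mathcal O(k|Q|^2)$. This implies [12, Theorem 13], where the bound is $\mathcal O(k^2n_1^2|Q|^2\log^3|Q|\log n_1)$.

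The second result, in Subsection 3.2, concerns a function whose spectrum spans an unknown subspace $Q\le\mathbb F_p^n$. Given $m\ge\dim Q$, we recover the function and find the sample set in time $\mathcal O(n^{m+1}p^{2m})$. Taking $m=\log_p|Q|$ gives [12, Theorem 17], where the function is Boolean, $|Q|$ is known exactly, and the bound is $\max\{\mathcal O(n^4|Q|^2),\mathcal O(n^{\log_p|Q|+1}|Q|^2)\}$.

The ingredients have precedents. Sampling on coset representatives of $Q^\perp$ and searching through coordinate subspaces are both taken from [12]. Boxes of coset representatives are familiar from the Hermite normal form (see [4] for this form), and a related construction from pivot digits appears in [10] for cyclic groups of order $2^r$. The aliasing identity (3) and the ratio formula (4) are standard in sparse Fourier algorithms; see [11], [5], and [9, Lemma 11] for the identity. Recognizing a collision-free image as one with the most terms is the device used by Garg and Schost [6] for polynomial interpolation; see also [1]. The contribution here is to observe that the box can be read directly from the list of $Q$, and that this device, applied to coordinate subspaces, removes the need for periods, voting or collision estimates.

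**Organization.** Section 2 fixes notation and the cost model. Section 3 contains both proofs. Section 4 draws two consequences.

## 2 Preliminaries

Let $G=\mathbb Z_{n_1}\oplus\cdots\oplus\mathbb Z_{n_k}$. No divisibility among the $n_j$ is needed. The characters of $G$ are
$$\chi_q(x)=\exp\Big(2\pi i\sum_{j=1}^k q_jx_j/n_j\Big),\qquad q\in G.$$
Every $f:G\to\mathbb C$ has a unique expansion $f=\sum_q\hat f(q)\chi_q$, where $\hat f(q)=|G|^{-1}\sum_xf(x)\overline{\chi_q(x)}$. We write $\operatorname{spt}$ for the support of a function. For a subgroup $Q$, put $Q^\perp=\{z\in G:\chi_q(z)=1\text{ for all }q\in Q\}$.

**Fact 1.** *For a subgroup $Q$, the function $|Q|^{-1}\sum_{q\in Q}\chi_q$ is the indicator of $Q^\perp$.*

*Proof.* At $z\in Q^\perp$ every summand is $1$. At any other $z$, choose $u\in Q$ with $\chi_u(z)\ne1$. Multiplication by $\chi_u(z)$ permutes the summands, so their sum is $0$. □

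We charge one step for an arithmetic operation, an equality test, the evaluation of a root of unity, or a query to $f$ at a point already written down. A character value thus costs $\mathcal O(k)$ steps and a complex multiplication costs one, as in the proof of [12, Theorem 13]. Equality tests on complex numbers occur only in Theorem 6, and Remark 7 removes them for Boolean functions.

## 3 Sampling functions with few Fourier coefficients

We use the classes and terminology of [12].

**Definition 2.** For $Q\subseteq G$, let $D_0^{G,Q}$ be the space of functions $f:G\to\mathbb C$ with $\operatorname{spt}\hat f\subseteq Q$, and let $C_0^{G,Q}$ consist of its $\{0,1\}$-valued members. A *uniform, good sample set* for a class is a set $S\subseteq G$ of least possible size such that distinct members of the class have distinct restrictions to $S$. To *recover* $f$ is to list its nonzero Fourier coefficients together with their frequencies.

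### 3.1 Known Basis $Q$

Let $Q$ be a subgroup of $G$. For $0\le j\le k$, let $Q_j$ be the subgroup of elements of $Q$ whose first $j$ coordinates are zero. Define
$$d_j=\frac{|Q_{j-1}|}{|Q_j|},\qquad S=\prod_{j=1}^k\{0,1,\dots,d_j-1\}.\tag{1}$$

**Lemma 3.** *The box $S$ consists of $|Q|$ points of $G$, lying in distinct cosets of $Q^\perp$.*

*Proof.* The homomorphism $q\mapsto q_j$ from $Q_{j-1}$ to $\mathbb Z_{n_j}$ has kernel $Q_j$. Its image therefore has order $d_j$ and is generated by $n_j/d_j$. In particular $d_j\le n_j$, so $S$ is a subset of $G$ of size $\prod_jd_j=|Q|$.

Let $x,y\in S$ be distinct, and let $j$ be the last coordinate in which they differ. Choose $u\in Q_{j-1}$ with $u_j=n_j/d_j$. Then $u$ vanishes before coordinate $j$, and $x-y$ vanishes after it. Since $0<|x_j-y_j|<d_j$,
$$\chi_u(x-y)=e^{2\pi i(x_j-y_j)/d_j}\ne1.$$
Hence $x-y\notin Q^\perp$. □

The first main result follows.

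**Theorem 4.** *Let $Q\le G$ be given as a list of its elements. The box $S$ in (1) is a uniform, good sample set for both $D_0^{G,Q}$ and $C_0^{G,Q}$, and can be listed in time $\mathcal O(k|Q|)$. Every $f\in D_0^{G,Q}$ is recovered in time $\mathcal O(k|Q|^2)$ by*
$$\hat f(q)=\frac1{|Q|}\sum_{x\in S}f(x)\overline{\chi_q(x)},\qquad q\in Q.\tag{2}$$

*Proof.* Let $H=[\chi_q(x)]_{x\in S,\,q\in Q}$, so that $f|_S=H\,\hat f|_Q$. The $(x,y)$ entry of $HH^*$ is $\sum_{q\in Q}\chi_q(x-y)$. By Lemma 3 and Fact 1, $H$ is square and $HH^*$ is $|Q|$ times the identity. Thus $H^{-1}=H^*/|Q|$, which gives (2). In particular, $f|_S$ determines $f$.

A set of fewer than $|Q|$ points misses one of the disjoint cosets $s+Q^\perp$, $s\in S$. By Fact 1 the indicator of this coset is $g_s=|Q|^{-1}\sum_{q\in Q}\overline{\chi_q(s)}\,\chi_q$, which lies in $C_0^{G,Q}$. The smaller set cannot distinguish $g_s$ from $0$, so $S$ has least size for both classes.

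One pass through the list, counting leading zeros, gives all the $|Q_j|$. This pass and the listing of $S$ take $\mathcal O(k|Q|)$ steps. The sums (2) have $|Q|^2$ terms in all, each costing $\mathcal O(k)$. □

### 3.2 Unknown Basis $Q$

Now let $G=\mathbb F_p^n$ with $p$ prime. Let $e_1,\dots,e_n$ be the standard basis and let $\zeta=e^{2\pi i/p}$. Suppose that $A=\operatorname{spt}\hat f$ spans a subspace of dimension at most $m$, where $m\le n$.

For a set $I$ of $m$ coordinates, let $V_I$ be the span of $\{e_j:j\in I\}$. Let $q_I\in V_I$ be obtained from $q$ by setting the coordinates outside $I$ to zero. For $y\in G$, let $F_{I,y}$ be the Fourier transform, on the group $V_I$, of the function $x\mapsto f(x+y)$. For $x\in V_I$ we have $f(x+y)=\sum_{q\in A}\hat f(q)\chi_q(y)\chi_{q_I}(x)$. Collecting equal characters gives
$$F_{I,y}(a)=p^{-m}\sum_{x\in V_I}f(x+y)\overline{\chi_a(x)}=\sum_{q\in A:\ q_I=a}\hat f(q)\chi_q(y),\qquad a\in V_I.\tag{3}$$

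**Lemma 5.** *Let $I$ maximize $|\operatorname{spt}F_{I,0}|$ among all sets of $m$ coordinates. Then $q\mapsto q_I$ is a bijection from $A$ to $\operatorname{spt}F_{I,0}$, and the element $q\in A$ with $q_I=a$ satisfies*
$$\hat f(q)=F_{I,0}(a),\qquad \zeta^{q_j}=\frac{F_{I,e_j}(a)}{F_{I,0}(a)}\quad(1\le j\le n).\tag{4}$$

*Proof.* For any set $J$ of $m$ coordinates, (3) shows that $|\operatorname{spt}F_{J,0}|\le|A|$, with equality exactly when $q\mapsto q_J$ is injective on $A$. Some $J$ achieves equality: the matrix whose rows are the elements of $A$ has rank at most $m$, so some $m$ columns span all its columns, and the entries in these columns determine the row. Hence the maximizer $I$ also achieves equality. The last sum in (3) then has one term for $a\in\operatorname{spt}F_{I,0}$ and none for any other $a$. Taking $y=0$ and $y=e_j$ gives (4). □

The second main result now requires only a count of steps.

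**Theorem 6.** *Let $f:\mathbb F_p^n\to\mathbb C$, and let $Q$ be the smallest subspace containing $\operatorname{spt}\hat f$. Given $p$, $n$, query access to $f$, and an integer $m$ with $\dim Q\le m\le n$, a deterministic algorithm recovers $f$ exactly and finds a uniform, good sample set for $C_0^{\mathbb F_p^n,Q}$ and $D_0^{\mathbb F_p^n,Q}$ in time $\mathcal O(n^{m+1}p^{2m})$. In particular, if $|Q|$ is known, time $\mathcal O(n^{\log_p|Q|+1}|Q|^2)$ suffices.*

*Proof.* If $m=0$, then $f$ is the constant $f(0)$ and the sample set is $\{0\}$. Otherwise put $N=p^m$ and proceed as follows.

1. Compute $F_{I,0}$ for every set $I$ of $m$ coordinates, and keep an $I$ for which its support is largest.
2. Compute $F_{I,e_1},\dots,F_{I,e_n}$, and read off $A$ and $\hat f|_A$ from (4).
3. List $Q$: start from $L=\{0\}$, and for each $q\in A$ not yet in $L$, replace $L$ by $L+\mathbb F_pq$. Output the box (1).

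Lemma 5 and Theorem 4 show that the output is correct.

We compute at most $n^m+n$ transforms, each in time $\mathcal O(nN^2)$ from the first sum in (3). Step 2 compares each of at most $nN$ ratios with the $p\le N$ powers of $\zeta$. Step 3 handles at most $N$ elements of $A$, each in time $\mathcal O(nN)$. The total is $\mathcal O(n^{m+1}N^2)$. □

**Remark 7.** For Boolean $f$, the tests in Steps 1 and 2 can be carried out on integers within the same time bound. Write $NF_{I,y}(a)=\sum_{t\in\mathbb F_p}c_t\zeta^t$, where $c_t$ counts the $x\in V_I$ with $f(x+y)=1$ and $a\cdot x=-t$. The minimal polynomial of $\zeta$ is $1+X+\dots+X^{p-1}$, so two such sums are equal exactly when their cyclic words $(c_t-c_{t-1})_{t\in\mathbb F_p}$ are equal. A zero test therefore takes $\mathcal O(p)$ steps. Multiplication by $\zeta^r$ rotates the word by $r$ places, so $q_j$ is found by locating one word inside two consecutive copies of another. This also takes $\mathcal O(p)$ steps, since string matching takes time linear in the lengths of the strings [7].

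## 4 Applications

Theorems 4 and 6 are deterministic, exact learning algorithms with membership queries. The box also gives the VC-dimension formula of [12, Theorem 18], and improves the running time of the linearity test in [12, Theorem 20]. Write $Err(f)=\Pr_{x,y\in G}[f(x+y)\ne f(x)+f(y)]$.

**Corollary 8.** *Let $Q\le G$ be given as a list. The class $C_0^{G,Q}$ has VC-dimension $|Q|$. For $f\in D_0^{G,Q}$, one can compute $Err(f)$, and hence test $f$ for linearity, in time $\mathcal O(k|Q|^2)$.*

*Proof.* Sums of distinct coset indicators $g_s$, $s\in S$, lie in $C_0^{G,Q}$ and realize every $\{0,1\}$-pattern on $S$. Thus $S$ is shattered. If $T$ is any shattered set, the restrictions of the class to $T$ span $\mathbb C^T$, so $|T|\le\dim D_0^{G,Q}=|Q|$.

The functions $\sum_{s\in S}g_s$ and $1$ lie in $D_0^{G,Q}$ and agree on $S$, so they are equal. Hence the cosets $s+Q^\perp$ partition $G$. Each $\chi_q$ with $q\in Q$ is constant on these cosets, and so is $f$. Therefore $Err(f)$ is the proportion of pairs $(x,y)\in S\times S$ with $f(x+y)\ne f(x)+f(y)$. Each pair is checked in $\mathcal O(k)$ steps. □
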